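# Dimension-free Sanov-type bounds for ordering and selection of many convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a Gaussian vector lies in one of $M$ convex sets, and the sets are to be ordered so that the true one comes early. For two sets this is exactly as hard as testing their closest points. For many sets, the standard combination of pairwise tests is optimal only within a factor $\log M$ in the sample size. We show that the problem is governed by a sum of exponentiated Kullback–Leibler divergences. For affine models of any number and dimension, this sum bounds from both sides the minimax selection error and the size of the smallest confidence set of models, with a universal constant in the noise level. The same holds for all convex models after an arbitrarily small fixed dilation. Without dilation, an explicit algorithm based on convex programming is optimal within a factor $\log\log M$ in the sample size. For linear regression with an arbitrary design we obtain two-sided bounds on the size of confidence sets of models, and we show that ordering by exhaustive GIC can be exponentially worse than optimal. The $\log\log M$ comparison also holds for convex sets of distributions under i.i.d. sampling.

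## 1. Introduction

Error bounds in linear model selection are commonly expressed through the Kullback–Leibler divergence (KL) of the true distribution from competing models. Pokarowski and Mielniczuk (2015) reduce the candidates to a short nested family and choose from it by the generalized information criterion (GIC). They bound the errors of these steps by exponentials of the smallest divergences, in the manner of Sanov's theorem, and take exhaustive GIC as the benchmark. Wainwright (2009) and Gao and Aragam (2025) compare subset selection with lower bounds for Gaussian random designs. Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) give conditions under which exhaustive search succeeds or fails on a given design. In these upper bounds a competitor must be separated by an amount that grows with the number of predictors in which it differs from the truth. When several models fit equally well, a confidence set of models is reported instead (Hansen, Lunde and Nason, 2011; Ferrari and Yang, 2015; Cox and Battey, 2017). We know of no characterization of how small such a set can be.

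A linear model with prescribed signs and a beta-min condition is a convex set of means, so the underlying problem is testing many convex hypotheses. For two hypotheses it is well understood: the nuisance parameters may be fixed at a least favourable pair (Le Cam, 1973; Burnashev, 1979; Birgé, 1983). For $M$ hypotheses, Goldenshluger, Juditsky and Nemirovski (2015) combine the optimal pairwise tests; see also Juditsky and Nemirovski (2016). Their guarantee is within a factor of order $\log M$ of the optimal sample size, and it is the best general one we are aware of. Pairwise distances alone cannot give more, because they do not tell whether many models are close to the same point or only to each other at different points.

We show that it suffices to count the models close to one point. The *Sanov sum* adds, over all competitors, the exponential of minus the divergence from one true distribution, and is then maximized over that distribution. It gives elementary lower bounds on the selection error and on the size of confidence sets. Our main result is that it also gives upper bounds, with no term depending on the number or the dimensions of the models (Theorem 1). This holds for affine models as they stand, and for general convex models after a small dilation. Thus the least favourable pair has an analogue for many hypotheses: the composite problem is no harder than its hardest simple subproblem at a constant multiple of the noise. For arbitrary convex models without dilation, an explicit algorithm replaces the factor $\log M$ by $\log\log M$ (Theorem 2). The method also bounds the smallest confidence set of linear models from both sides, with no condition on the correlations between true and spurious predictors (Theorem 3). A by-product is a $\log\log M$ comparison for i.i.d. observations from arbitrary distributions (Theorem 4).

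Theorem 1 cannot be proved by bounding each competitor separately (Example 2). Its proof joins two known tools. One is the optimality condition for mixing distributions in rate–distortion theory and mixture likelihood (Csiszár, 1974; Lindsay, 1983). The other is the identity of Stein (1981), applied to exponential weights with inflated variance as in Leung and Barron (2006). Theorems 2 and 4 adapt the cumulative information argument of Yang and Barron (1999). They are also motivated by the decay of entropy along a Gaussian channel (Guo, Shamai and Verdú, 2005; Eldan, 2013).

Section 2 states the problem and the algorithm, and Section 3 introduces the Sanov sum. The main error bounds are in Section 4. Section 5 treats linear regression and Section 6 treats i.i.d. sampling. Section 7 says what remains open. All proofs are in the Appendix.

## 2. Ordering algorithm

We first define the errors to be studied and then describe the algorithm.

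### 2.1 Models, orderings and confidence sets

We observe
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathbb I_n),$$
with $\sigma$ known. The models are nonempty closed convex sets $C_1,\dots,C_M\subseteq\mathbf R^n$, $M\ge2$, which may intersect. A parameter is a pair $(i,\mu)$ with $\mu\in C_i$. Let $\Pi_j$ be the projection onto $C_j$ and let $d_j(z)=\|\Pi_jz-z\|$.

An *ordering* is a possibly randomized rule which, given $y$, assigns positions $\operatorname{rank}(j)\in\{1,\dots,M\}$ to the models. Put
$$e_k(\sigma)=\inf_{\text{orderings}}\ \sup_{(i,\mu)}P_\mu\big(\operatorname{rank}(i)>k\big),\qquad N_\alpha(\sigma)=\min\{k\ge1:\ e_k(\sigma)\le\alpha\}.\tag{1}$$
Then $e_1$ is the minimax selection error. For $\alpha\in(0,1)$, $N_\alpha$ is the smallest size of a confidence set of models with coverage $1-\alpha$.

A *simple subproblem* is obtained by choosing points $\mu_j\in C_j$ and replacing each $C_j$ by $\{\mu_j\}$. In it the nuisance parameters of every model are known. Let $e_k^0(\sigma)$ be the supremum of $e_k(\sigma)$ over simple subproblems, and define $N^0_\alpha(\sigma)$ from $e^0_k$ as in (1). Clearly $e^0_k\le e_k$ and $N^0_\alpha\le N_\alpha$.

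### 2.2 The splitting–centering–ordering scheme

Suppose the models are compact and their union has diameter at most $\rho$. Take a positive integer $K\ge(\rho/\sigma)^4$ and set
$$L=1+\lceil\log_3\log_2M\rceil,\qquad h=(KL\sigma^2)^{-1}.\tag{2}$$
The SCO algorithm has three steps.

* **Splitting.** Draw independent standard normal vectors $g_{\ell k}$, $\ell\le L$, $k\le K$, with average $\bar g$. Put $y_{\ell k}=y+h^{-1/2}(g_{\ell k}-\bar g)$. These vectors are independent $N(\mu,h^{-1}\mathbb I_n)$.

* **Centering.** Start with weights $w_j=1$ and perform rounds $\ell=1,\dots,L$. In round $\ell$, for $k=1,\dots,K$, let $z_{\ell k}$ minimize $\sum_jw_jd_j^2(z)$. Put $v_j=\Pi_jz_{\ell k}-z_{\ell k}$ and update
$$w_j\leftarrow w_j\exp\big(h\langle v_j,y_{\ell k}-z_{\ell k}\rangle-h\|v_j\|^2/2\big).$$
At the end of the round put $\bar z_\ell=K^{-1}\sum_kz_{\ell k}$ and reset $w_j=\exp\big(-d_j^2(\bar z_\ell)/(12L\sigma^2)\big)$.

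* **Ordering.** Arrange the models by increasing $d_j(\bar z_L)$.

Each of the $KL$ centering steps is the convex program of minimizing $\sum_jw_j\|u_j-z\|^2$ over $z\in\mathbf R^n$ and $u_j\in C_j$. Any measurable choice of a minimizer may be used.

## 3. Identifiability and the Sanov sum

This section introduces the characteristic of a family of models that appears in both the lower and the upper bounds.

### 3.1 Kullback–Leibler divergences

The smallest KL divergence of $N(\mu,\sigma^2\mathbb I_n)$ from a distribution in model $j$ is $d_j^2(\mu)/(2\sigma^2)$. For $u>0$ define the Sanov sum
$$Q(u)=\sup_{(i,\mu)}\ \sum_{j\ne i}\exp\big(-d_j^2(\mu)/u^2\big).\tag{3}$$
It is nondecreasing in $u$. All its terms are evaluated at the same $\mu$. The following lower bounds use the classical link between the size of a confidence set and false coverage (Pratt, 1961).

**Proposition 1.** *For every family of models,*
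$$e^0_1(\sigma)\ge\min\{1/2,\ Q(\sigma)/3\},\qquad N^0_{1/2}(\sigma)\ge\big(1+Q(\sigma)\big)/3 .$$

### 3.2 Ordering by distance from a point

For the upper bounds we look for a point $\hat z$ near the true model. It need not be near the true mean. Put
$$\Psi(s)=\sup_{z\in\mathbf R^n}\sum_{j=1}^M\exp\big(-d_j^2(z)/s^2\big).$$

**Proposition 2.** *(i) We have $1\le\Psi(s)\le1+Q(2s)$.*

*(ii) Let a random index $I$ and a random point $\hat z$ satisfy*
$$P\big(d_I(\hat z)\ge r\big)\le A\exp(-r^2/s^2)\quad\text{for all } r\ge0.$$
*If the models are arranged by increasing $d_j(\hat z)$, then*
$$P\big(\operatorname{rank}(I)>1\big)\le A\,Q(2s),\qquad P\big(\operatorname{rank}(I)>k\big)\le \frac{A\,\Psi(s)}{k+1}.$$

### 3.3 Two examples

**Example 1 (pairwise distances lose $\log M$).** Index the coordinates by pairs $j<l$ and write $z_{lj}=-z_{jl}$. For $b>0$ let $C_j=\{z:\ z_{jl}=b\text{ for all }l\ne j\}$. Any two models are at distance $2b$. The bound built from pairwise tests is therefore $(M-1)\exp(-b^2/2\sigma^2)$, which requires $b^2$ of order $\sigma^2\log M$.

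However, for $\mu\in C_i$ the squared distances to any $k$ other models sum to at least $4b^2k+b^2k(k-1)$. So the $k$th smallest of them is at least $(k+3)b^2$, and $Q(u)\le\sum_{k\ge4}\exp(-kb^2/u^2)$ for every $M$.

**Example 2 (the Sanov sum is not a union bound).** Let $C_1=\{0\}$ and $C_2=\{z:z_1=b\}$. Draw $\mu$ uniformly from the sphere in $C_2$ with radius $r$ and centre $(b,0,\dots,0)$. For fixed $b,r,\sigma$ and $n\to\infty$, the law of $y$ approaches in total variation its law at the centre.

Hence a selector with error at most $1/2$ at the origin has error at least $\Phi(-b/\sigma)-o(1)$ at some $\mu\in C_2$ with $d_1^2(\mu)=b^2+r^2$. Here $\Phi$ is the standard normal distribution function and $r$ is arbitrary. The probability of choosing a competitor thus cannot be bounded by its own term in (3). Note also that choosing the model nearest to $y$ fails at the origin with probability tending to one.

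## 4. Error bounds for ordering and selection

We now show that the lower bounds of Proposition 1 can be reversed.

### 4.1 Error bounds with a universal constant

For $\eta>0$ let $C_j^\eta$ be the closure of $C_j+\eta(C_j-C_j)$, and let $Q^\eta$ be the Sanov sum of the family $(C_j^\eta)$. If $C_j$ is centrally symmetric, then $C_j^\eta$ is its dilation by the factor $1+2\eta$ about its centre. If $C_j$ is affine, then $C_j^\eta=C_j$.

**Theorem 1.** *Let $C_1,\dots,C_M$ be arbitrary closed convex models and let $0<\eta\le1/4$. Put $\bar Q=Q^\eta(7.5\,\sigma/\sqrt\eta)$. Then*
$$e_1(\sigma)\le2\bar Q,\qquad e_k(\sigma)\le\frac{(1+\bar Q)^2}{k+1}\quad(k\ge1).$$

For affine models we take $\eta=1/4$ and combine the theorem with Proposition 1.

**Corollary 1.** *For every family of affine models and $0<\alpha\le1/2$,*
$$\min\{1/2,\ Q(\sigma)/3\}\ \le\ e_1(\sigma)\ \le\ 2Q(15\sigma),$$
$$\frac{1+Q(\sigma)}3\ \le\ N_\alpha(\sigma)\ \le\ \frac{\big(1+Q(15\sigma)\big)^2}{\alpha}.$$
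*In particular, $e_1(\sigma)\le6\,e_1^0(15\sigma)$ and $N_\alpha(\sigma)\le9\,N^0_{1/2}(15\sigma)^2/\alpha$.*

One function therefore describes all noise levels. Where it is small, it measures the selection error. Where it is large, its logarithm measures the logarithm of the number of models that cannot be excluded. Linear nuisance parameters, different in each model and arbitrarily many, cost only a constant factor in the noise level.

The orderings in Theorem 1 are obtained from the minimax theorem. For a given prior, ordering by posterior probability minimizes the average error for every $k$. It therefore satisfies the same bounds on average, whatever the prior.

### 4.2 Error bounds for SCO

The next theorem needs no dilation and concerns an explicit procedure. Recall from (2) that $L$ is of order $\log\log M$.

**Theorem 2.** *Put $\bar Q=Q(7\sigma\sqrt L)$. For compact convex models, the SCO algorithm satisfies at every parameter $(i,\mu)$*
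$$P_\mu\big(\operatorname{rank}(i)>1\big)\le3\bar Q,\qquad P_\mu\big(\operatorname{rank}(i)>k\big)\le\frac{2(1+\bar Q)^{3/2}}{k+1}\quad(k\ge1).$$
*For arbitrary closed convex models the same bounds hold for $e_1(\sigma)$ and $e_k(\sigma)$.*

**Corollary 2.** *For every family of closed convex models,*
$$e_1(\sigma)\le9\,e_1^0(7\sigma\sqrt L),\qquad N_\alpha(\sigma)\le11\,N^0_{1/2}(7\sigma\sqrt L)^{3/2}/\alpha .$$

Averaging $\nu$ independent replicates of $y$ divides $\sigma$ by $\sqrt\nu$. So if some selector among compact models has error at most $\alpha<1/2$ with $\nu$ replicates, SCO has error at most $9\alpha$ with $49L\nu$ replicates.

## 5. Confidence sets of linear models

Let $\mu=X\beta$, where $X=[x_1,\dots,x_p]$ is an arbitrary $n\times p$ matrix. Let $\mathcal J$ be any family of sets $J\subseteq\{1,\dots,p\}$ such that $|J|\le t$ and $X_J$ has linearly independent columns. Write $H_J$ for the projection onto the span of these columns.

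Fix $a>0$. For $J\in\mathcal J$ and $\gamma\in\{-1,1\}^J$, the signed model is
$$C_{J,\gamma}=\{X_J\beta_J:\ \gamma_l\beta_l\ge a\text{ for all }l\in J\}.$$
In this section $Q$, $e_k$ and $N_\alpha$ refer to the family of all signed models. Put
$$\delta_{\min}=a^2\min_{J\in\mathcal J,\ l\in J}\|(\mathbb I_n-H_{J\setminus\{l\}})x_l\|^2 .$$
This is the smallest value over the family of the coefficient $\delta(T,|T|)$ of Pokarowski and Mielniczuk (2015). It involves only predictors within the same model.

**Theorem 3.** *Put $\omega=t\exp(-\delta_{\min}/8\sigma^2)$. For every design,*
$$e_k(\sigma)\le\omega+\frac{\big(1+Q(30\sigma)\big)^2}{k+1}\quad(k\ge1),\qquad e_1(\sigma)\le\omega+2Q(30\sigma).$$

**Corollary 3.** *If $0<\alpha\le1/2$ and $\delta_{\min}\ge8\sigma^2\log(2t/\alpha)$, then*
$$\frac{1+Q(\sigma)}3\ \le\ N_\alpha(\sigma)\ \le\ \frac{2\big(1+Q(30\sigma)\big)^2}{\alpha}.$$

The assumption says that all coefficients would be significant if the true model were known. It has the form of condition (b) in Theorem 1 (T3) of Pokarowski and Mielniczuk (2015), and it contains no $\log p$ term. Identifiability is not required. True predictors may be replicated, and $Q$ may be exponentially large in $t$. If the assumption fails, Theorem 2 still applies with $M\le(2p+1)^t$.

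The natural confidence set consists of the models with the smallest values of GIC, that is, of $\|(\mathbb I_n-H_J)y\|^2+r|J|$. It can be far from optimal for every choice of the penalty $r$.

**Proposition 3.** *Let $n=p=q^2$ and $a^2=16\sigma^2\log p$, and let $\mathcal J$ consist of all subsets. There are designs for which $e_1(\sigma)\le1/p$, but the following holds. For every sequence of penalties $r=r_q\ge0$ there are true parameters at which GIC ranks the true support at position at least $2^{q/50}$, with probability tending to one as $q\to\infty$.*

## 6. Error bounds for i.i.d. sampling

The comparison with simple subproblems in Corollary 2 does not depend on normality. Let $\mathcal P_1,\dots,\mathcal P_M$, $M\ge3$, be nonempty convex sets of probability measures, all dominated by one $\sigma$-finite measure. We observe an i.i.d. sample from some $P\in\mathcal P_i$ and want to find $i$.

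**Theorem 4.** *Suppose that for every choice of $P_j\in\mathcal P_j$, the simple hypotheses $P_1,\dots,P_M$ can be tested with $n_0$ observations and maximal error at most $1/4$. Then $\mathcal P_1,\dots,\mathcal P_M$ can be tested with*
$$\big\lceil\tfrac43n_0\log\log M\big\rceil+64n_0$$
*observations and maximal error at most $1/4$.*

The smallest such $n_0$ is a lower bound for the composite problem. Hence the hardest simple subproblem determines the sample size within a factor of order $\log\log M$.

## 7. Concluding remarks

The difficulty of choosing among many convex Gaussian models is determined by how many of them come close to a single distribution, and not by their dimensions. We proved this with a universal constant for affine models and for linear models with significant coefficients. For general convex models we proved it either with a small dilation or with a factor $\log\log M$ in the sample size.

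We have not determined whether both the dilation and the factor $\log\log M$ can be removed for all convex families. The minimax orderings of Theorems 1 and 3 are not explicit. SCO is explicit, but it handles all $M$ models and so is not a substitute for greedy search when $M$ is exponentially large. The variance is assumed known, and the constants have not been optimized.

## Appendix A.

We use the following standard form of the minimax theorem.

**Lemma 1.** *Consider a decision problem with finitely many actions, bounded loss and a dominated family of distributions. If every finitely supported prior has Bayes risk at most $b$, then some randomized rule has risk at most $b$ at every parameter. In particular, the infimum in (1) is attained.*

**Proof.** Randomized rules form a convex weak\* compact subset of a finite power of $L^\infty$. The risk at each parameter is affine and continuous on this set. For a finite set of parameters, separation of the convex compact set of risk vectors gives a rule whose risks there are all at most $b$. The finite intersection property gives one rule for all parameters. ∎

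### A.1 Proofs for Section 3.

**Proof of Proposition 1.** For $u\ge0$ and a standard normal $\xi$, Jensen's inequality gives
$$\Phi(-u)=\tfrac12e^{-u^2/2}\,\mathbf Ee^{-u|\xi|}\ge\tfrac12e^{-u^2/2-u\sqrt{2/\pi}}\ge\tfrac12e^{-u^2-1/\pi}\ge\tfrac13e^{-u^2}.$$

Suppose $e_k^0(\sigma)\le1/2$. Fix $(i,\mu)$ and consider the simple subproblem $\mu_j=\Pi_j\mu$, in which $\mu_i=\mu$. Let $\varphi_j(y)$ be the conditional probability that its optimal ordering puts $j$ among the first $k$. Then $\mathbf E_{\mu_j}\varphi_j\ge1/2$, so by the Neyman–Pearson lemma
$$\mathbf E_\mu\varphi_j\ge\Phi\big(-d_j(\mu)/\sigma\big)\ge\tfrac13\exp\big(-d_j^2(\mu)/\sigma^2\big).$$
Since $\sum_j\varphi_j\le k$, summing over $j$ and taking the supremum over $(i,\mu)$ gives $k\ge(1+Q(\sigma))/3$. For $k=1$ we also have $\sum_{j\ne i}\mathbf E_\mu\varphi_j\le e_1^0(\sigma)$, which gives $e_1^0(\sigma)\ge Q(\sigma)/3$. ∎

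**Proof of Proposition 2.** (i) Taking $z\in C_1$ shows $\Psi(s)\ge1$. For any $z$, let $C_i$ be a nearest model and put $\mu=\Pi_iz$. Then $d_j(\mu)\le d_j(z)+d_i(z)\le2d_j(z)$. So the terms with $j\ne i$ sum to at most $Q(2s)$.

(ii) Put $U=\exp(d_I^2(\hat z)/s^2)$. The assumption forces $A\ge1$ and gives $P(U\ge b)\le A/b$ for every $b>0$.

If $\operatorname{rank}(I)>1$, some $j\ne I$ has $d_j(\hat z)\le d_I(\hat z)$. Then $d_j(\Pi_I\hat z)\le2d_I(\hat z)$, so $U\ge1/Q(2s)$. This gives the first bound.

Each model placed no later than $I$ contributes at least $1/U$ to the sum defining $\Psi(s)$ at $\hat z$. Thus $\operatorname{rank}(I)\le U\Psi(s)$, which gives the second bound. ∎

### A.2 Proofs for Section 4.

The next lemma attaches to any random vector $Y$ a random centre $\hat z$ such that $Y-\hat z$ is subgaussian, even in directions that depend on $\hat z$. Fix $\tau>0$ and put $G(u)=\exp(-\|u\|^2/2\tau^2)$.

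**Lemma 2.** *Let $\mathbf E\|Y\|^2<\infty$. There is a probability measure $\nu$ on $\mathbf R^n$ with the following property. Put $f_\nu(y)=\int G(y-z)\,\nu(dz)$ and, given $Y=y$, draw $\hat z$ from*
$$\kappa(y,dz)=G(y-z)\,\nu(dz)/f_\nu(y).$$
*Then for all measurable $w\ge0$ and $\theta:\mathbf R^n\to\mathbf R^n$,*
$$\mathbf E\Big[w(\hat z)\exp\Big(\frac{\langle\theta(\hat z),Y-\hat z\rangle-\|\theta(\hat z)\|^2/2}{\tau^2}\Big)\Big]\le\int w\,d\nu.\tag{4}$$
*Moreover, $\mathbf E\|\hat z\|^2<\infty$.*

**Proof.** Maximize $F(\nu)=\mathbf E\log f_\nu(Y)$ over measures of mass at most one. This set is compact and metrizable in the vague topology. For each $y$, the map $\nu\mapsto f_\nu(y)$ is continuous and bounded by one, so $F$ is upper semicontinuous by Fatou's lemma. Since $F$ is finite at a point mass, a maximizer $\nu$ exists and $F(\nu)$ is finite. Its mass is one, as otherwise rescaling would increase $F$.

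Fix $z$ and put $U=G(Y-z)/f_\nu(Y)$. Mixing $\nu$ with the point mass at $z$ gives, for $0<b\le1/2$,
$$\mathbf E\,b^{-1}\log\big(1+b(U-1)\big)\le0.$$
The integrand is at least $-2\log2$ and tends to $U-1$ as $b\to0$. By Fatou's lemma,
$$\mathbf E\big[G(Y-z)/f_\nu(Y)\big]\le1\qquad\text{for every }z\in\mathbf R^n.\tag{5}$$
The left side of (4) equals
$$\int w(z)\,\mathbf E\big[G(Y-z-\theta(z))/f_\nu(Y)\big]\,\nu(dz),$$
so (4) follows from (5). Taking $w=1$ and constant $\theta$ shows that $Y-\hat z$ has exponential moments, which proves the last claim. ∎

Theorems 1 and 3 follow from the next lemma. The idea is that if $\hat z$ is far from the true model, then $Y-\hat z$ has a large component towards that model, which (4) forbids. Stein's identity controls the dependence of that direction on the noise.

**Lemma 3.** *Let $D_1,\dots,D_M$ be nonempty closed convex sets, let $P_1,\dots,P_M$ be orthogonal projection matrices, and let $0<\lambda\le1/6$. Let $(I,m)$ be a random index and a random vector with $\mathbf E\|m\|^2<\infty$ such that, almost surely,*
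$$m+\lambda P_I(D_I-D_I)\subseteq D_I.\tag{6}$$
*Given $(I,m)$, let $Y\sim N(m,\sigma^2P_I)$. Put $s=3\sigma/\sqrt\lambda$. Then there is a randomized function $\hat z$ of $Y$ with*
$$P\big(\operatorname{dist}(\hat z,D_I)\ge r\big)\le\Psi_D(s)\exp(-r^2/s^2)\qquad(r\ge0),$$
*where $\Psi_D$ is the function $\Psi$ of the family $(D_j)$.*

**Proof.** In this proof $\Pi_j$ is the projection onto $D_j$, and $v_j(z)=\Pi_jz-z$. Apply Lemma 2 to the marginal law of $Y$ with $\tau^2=\sigma^2/\lambda$, so that $s^2=9\tau^2$. Given $(I,m,Y)$, draw $\hat z$ and $\hat z'$ independently from $\kappa(Y,\cdot)$. Write
$$v=v_I(\hat z),\quad v'=v_I(\hat z'),\quad d=\|v\|,\quad d'=\|v'\|,\quad B=\{d\ge r\}.$$
We may assume $P(B)>0$.

*Step 1: the noise.* Put $V_j(z)=v_j(z)\mathbf 1\{\|v_j(z)\|\ge r\}$ and $\bar V_j(y)=\int V_j(z)\,\kappa(y,dz)$. The function $V_j$ grows at most linearly, so we may differentiate under the integral. Thus $\bar V_j$ is smooth, with Jacobian
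$$\tau^{-2}\iint V_j(z)(z-z')^T\kappa(y,dz)\,\kappa(y,dz').$$
Since $\mathbf E\|\hat z\|^2<\infty$, this Jacobian evaluated at $Y$ is integrable, and $\bar V_j(Y)$ is square integrable. Gaussian integration by parts, conditionally on $(I,m)$, gives
$$\mathbf E\,\mathbf 1_B\langle v,Y-m\rangle=\mathbf E\langle\bar V_I(Y),Y-m\rangle=\lambda\,\mathbf E\,\mathbf 1_B\langle v,P_I(\hat z-\hat z')\rangle.\tag{7}$$

*Step 2: the geometry.* By (6), the point $u=m+\lambda P_I(\Pi_I\hat z-\Pi_I\hat z')$ lies in $D_I$. The projection inequality therefore gives $\langle v,u-\Pi_I\hat z\rangle\ge0$. Substituting $\hat z=\Pi_I\hat z-v$ and $\hat z'=\Pi_I\hat z'-v'$, we get
$$m-\hat z+\lambda P_I(\hat z-\hat z')=(u-\Pi_I\hat z)+v-\lambda P_Iv+\lambda P_Iv'.$$
Together with (7), this yields
$$\mathbf E\,\mathbf 1_B\langle v,Y-\hat z\rangle\ge(1-\lambda)\,\mathbf E\,\mathbf 1_Bd^2-\lambda\,\mathbf E\,\mathbf 1_Bdd'.$$
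The pair $(d,d')$ is exchangeable, and
$$\big(d\,\mathbf 1\{d\ge r\}-d'\,\mathbf 1\{d'\ge r\}\big)(d-d')\ge0 .$$
Hence $\mathbf E\,\mathbf 1_Bdd'\le\mathbf E\,\mathbf 1_Bd^2$. As $1-2\lambda\ge2/3$, we obtain
$$\mathbf E\big[\langle v,Y-\hat z\rangle\mid B\big]\ge\tfrac23\,\mathbf E[d^2\mid B].\tag{8}$$

*Step 3: the conclusion.* Apply (4) with $\theta=\frac23v_j$ and $w=\exp(-\|v_j\|^2/s^2)$, and sum over $j$. The right sides sum to at most $\Psi_D(s)$. On the left keep only the term $j=I$ and the event $B$. This gives $\mathbf E\,\mathbf 1_Be^{S}\le\Psi_D(s)$, where
$$S=\tau^{-2}\Big(\tfrac23\langle v,Y-\hat z\rangle-\tfrac29d^2-\tfrac19d^2\Big).$$
By (8), $\mathbf E[S\mid B]\ge\mathbf E[d^2\mid B]/(9\tau^2)\ge r^2/s^2$. Jensen's inequality now gives $P(B)\exp(r^2/s^2)\le\Psi_D(s)$. ∎

**Proof of Theorem 1.** Fix a finitely supported prior on parameters $(I,\mu)$. Put $D_j=C_j^\eta$, $P_j=\mathbb I_n$, $m=\mu$ and $\lambda=2\eta/3\le1/6$.

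The set $C_j-C_j$ is convex and symmetric, so $D_j-D_j$ lies in the closure of $(1+2\eta)(C_j-C_j)$. Since $\lambda(1+2\eta)\le\eta$, condition (6) holds. Also $2s=\sqrt{54/\eta}\,\sigma\le7.5\,\sigma/\sqrt\eta$.

Apply Lemma 3, and then Proposition 2 to the family $(D_j)$ with $A=\Psi_D(s)\le1+\bar Q$. We get an ordering with
$$P\big(\operatorname{rank}(I)>1\big)\le(1+\bar Q)\bar Q,\qquad P\big(\operatorname{rank}(I)>k\big)\le\frac{(1+\bar Q)^2}{k+1}.$$
The first probability is at most $2\bar Q$ when $\bar Q\le1$, and trivially so otherwise. The prior was arbitrary, so Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Fix $(i,\mu)$ and put $s^2=12L\sigma^2$. We first analyse one round, conditionally on the earlier rounds. Denote its initial and final weights by $w_j^0$ and $w_j^K$, and suppress the index $\ell$.

*The total weight.* The gradient of $d_j^2$ at $z_k$ is $-2v_j$. So at every step $\sum_jw_jv_j=0$. In particular, $z_k$ is a convex combination of its projections, and hence $|\langle v_j,\mu-z_k\rangle|\le\rho^2$.

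The conditional expectation of the updated total weight is $\sum_jw_j\exp(h\langle v_j,\mu-z_k\rangle)$. The exponents have weighted mean zero. By Hoeffding's lemma this sum is at most $\exp(h^2\rho^4/2)\sum_jw_j$. Since $Kh^2\rho^4\le1$,
$$\mathbf E\sum_jw_j^K\le2\sum_jw_j^0.\tag{9}$$

*The weight of the true model.* Let $v_{ik}=\Pi_iz_k-z_k$ and put
$$\Lambda=w_i^K/w_i^0,\qquad V=h\sum_k\|v_{ik}\|^2,\qquad W=h\sum_k\langle v_{ik},y_k-\mu\rangle.$$
As $\mu\in C_i$, we have $\langle v_{ik},\mu-z_k\rangle\ge\|v_{ik}\|^2$. Therefore $\log\Lambda\ge V/2+W$.

The vector $v_{ik}$ is determined before $y_k$ is used, so $\mathbf E\exp(-W/2-V/8)=1$. It follows that $\mathbf E[\Lambda^{-1/2}e^{V/8}]\le1$. By Hölder's inequality and (9),
$$\mathbf Ee^{V/12}=\mathbf E\big[(\Lambda^{-1/2}e^{V/8})^{2/3}\Lambda^{1/3}\big]\le(\mathbf E\Lambda)^{1/3}\le\Big(2\sum_jw_j^0\big/w_i^0\Big)^{1/3}.\tag{10}$$
Convexity of $d_i^2$ gives $V/12\ge d_i^2(\bar z)/s^2$.

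*Iteration over rounds.* Put $a_0=M$ and $a_\ell=\mathbf E\exp(d_i^2(\bar z_\ell)/s^2)$. In the first round $\sum_jw_j^0/w_i^0=M$. In round $\ell>1$ this ratio is at most $\Psi(s)\exp(d_i^2(\bar z_{\ell-1})/s^2)$. By (10) and Jensen's inequality,
$$a_\ell\le\big(2\Psi(s)\,a_{\ell-1}\big)^{1/3}.$$
The choice of $L$ gives $M^{3^{-L}}\le2^{1/3}$, so
$$a_L\le\big(2\Psi(s)\big)^{1/2}M^{3^{-L}}\le2\Psi(s)^{1/2}.$$
By Markov's inequality, Proposition 2 applies to $\bar z_L$ with $A=2\Psi(s)^{1/2}$. Since $2s\le7\sigma\sqrt L$, we get the bound for general $k$. We also get $P_\mu(\operatorname{rank}(i)>1)\le2(1+\bar Q)^{1/2}\bar Q$. This is at most $3\bar Q$ when $\bar Q\le1$, and for $\bar Q>1$ the claim is trivial.

*Closed models.* Fix a finitely supported prior. Replace each $C_j$ by a nonempty compact convex subset containing the means to which the prior assigns label $j$. This does not increase $Q$. So SCO for the smaller sets bounds the Bayes risk as claimed, and Lemma 1 applies. ∎

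**Proof of Corollaries 1 and 2.** If $b\ge1$ and $e_k\le b/(k+1)$ for all $k$, then taking $k=\lfloor b/\alpha\rfloor$ shows $N_\alpha\le b/\alpha$. By Proposition 1, $1+Q(u)\le3N^0_{1/2}(u)$, and either $Q(u)\le3e_1^0(u)$ or $e_1^0(u)\ge1/2$. In the latter case the comparisons of $e_1$ with $e_1^0$ are trivial. Substitute $u=15\sigma$ in Theorem 1 and $u=7\sigma\sqrt L$ in Theorem 2. ∎

### A.3 Proofs for Section 5.

**Proof of Theorem 3 and Corollary 3.** We may assume $\omega<1$. Fix a finitely supported prior, with random true model $I=(J,\gamma)$. Put $\xi=(X_J^TX_J)^{-1}X_J^T\varepsilon$ and
$$\mathcal A=\{\gamma_l\xi_l\ge-a/2\text{ for all }l\in J\}.$$
Given $I$, the variance of $\xi_l$ is $\sigma^2\|(\mathbb I_n-H_{J\setminus\{l\}})x_l\|^{-2}$, which is at most $\sigma^2a^2/\delta_{\min}$. Hence $P(\mathcal A^c)\le\omega$.

Put $D_{J,\gamma}=\frac12C_{J,\gamma}$, $P_{J,\gamma}=\mathbb I_n-H_J$ and $m=H_Jy$. On $\mathcal A$ we have $m\in D_I$. Also $P_I(D_I-D_I)=\{0\}$, so (6) holds with $\lambda=1/6$.

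Given the parameter, both $m$ and $\mathcal A$ depend only on $H_J\varepsilon$, which is independent of $y-m=P_I\varepsilon$. Thus under $P(\cdot\mid\mathcal A)$, the law of $y$ given $(I,m)$ is $N(m,\sigma^2P_I)$. Lemma 3 applies to this conditional measure with $s=\sqrt{54}\,\sigma$.

Halving all sets halves all distances. So the Sanov sum of $(D_{J,\gamma})$ at $2s$ equals $Q(4s)\le Q(30\sigma)$. As in the proof of Theorem 1, Proposition 2 gives an ordering whose errors conditionally on $\mathcal A$ are at most $2Q(30\sigma)$ and $(1+Q(30\sigma))^2/(k+1)$. Adding $P(\mathcal A^c)$ and applying Lemma 1 proves the theorem.

Under the assumption of the corollary, $\omega\le\alpha/2$. Its upper bound follows as in Corollary 1, and its lower bound is Proposition 1. ∎

**Proof of Proposition 3.** Let $X$ be block diagonal with $q$ copies of a $q\times q$ matrix $B$ such that
$$(B^TB)^{-1}=(\mathbb I_q+\mathbf 1\mathbf 1^T)/2 .$$
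Every least squares coefficient in the full model has variance $\sigma^2$. Thresholding these coefficients at $a/2$ finds the signed model except with probability at most $p\exp(-a^2/8\sigma^2)=1/p$.

GIC is a sum of independent contributions from the blocks. We consider two cases.

*Case $r\le4\sigma^2$.* Take $\beta=0$. Adding the first predictor of a block reduces the residual sum of squares by a $\sigma^2\chi_1^2$ variable. This lowers GIC with probability at least $P(\chi_1^2>4)>0.04$.

*Case $r>4\sigma^2$.* Take all coefficients equal to $a$. Since $\|B\mathbf 1\|^2=2q/(q+1)<2$, deleting a whole block raises the residual sum of squares by a nonnegative variable with mean below $2a^2+q\sigma^2$. For large $q$ this mean is at most $2q\sigma^2$. The penalty falls by more than $4q\sigma^2$, so by Markov's inequality GIC decreases with probability at least $1/2$.

In either case, with probability tending to one, at least $q/50$ blocks admit a change that lowers GIC. Every nonempty set of these changes gives a different model that precedes the true one. ∎

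### A.4 Proofs for Section 6.

**Proof of Theorem 4.** Fix a finitely supported prior on pairs $(I,P)$ with $P\in\mathcal P_I$. Let $\mathcal H_\ell$ be the conditional entropy of $I$ given the first $\ell$ observations. Let $b_\ell$ be the Bayes error based on them.

Condition on these observations, and let $\pi=(\pi_j)$ be the posterior law of $I$. Given also $I=j$, the next observation has a law $P_j$ that is a finite mixture of elements of $\mathcal P_j$. Hence $P_j\in\mathcal P_j$. If $\pi_j=0$, choose $P_j\in\mathcal P_j$ arbitrarily.

Let $\iota$ be the mutual information between an index $j\sim\pi$ and one draw from $P_j$. Then $\mathcal H_\ell-\mathcal H_{\ell+1}=\mathbf E\iota$. The information in $n_0$ conditionally independent draws from $P_j$ is at most $n_0\iota$.

Apply to such draws the test assumed for $P_1,\dots,P_M$, and let $q_j$ be the overall probability that it returns $j$. Under $P_j$ it returns $j$ with some probability $c_j\ge3/4$. By data processing,
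$$n_0\iota\ge\sum_j\pi_j\operatorname{kl}(c_j,q_j),$$
where $\operatorname{kl}$ is the KL divergence between Bernoulli laws. We bound this sum in two ways.

First, $\operatorname{kl}(c_j,q_j)\ge\frac34\log(1/q_j)-\log2$, and $\sum_j\pi_j\log(1/q_j)$ is at least the entropy of $\pi$. Second, all indices except at most one have $q_j\le1/2$, and for them Pinsker's inequality gives $\operatorname{kl}(c_j,q_j)\ge1/8$. So the sum is also at least $(1-\max_j\pi_j)/8$. Taking expectations,
$$n_0(\mathcal H_\ell-\mathcal H_{\ell+1})\ge\max\big\{\tfrac34\mathcal H_\ell-\log2,\ \ b_\ell/8\big\}.\tag{11}$$

The first bound in (11) and $\mathcal H_0\le\log M$ give
$$\mathcal H_\ell\le\tfrac43\log2+\exp\big(-3\ell/(4n_0)\big)\log M.$$
Hence $\mathcal H_{\ell_0}<2$ for $\ell_0=\lceil\frac43n_0\log\log M\rceil$. The errors $b_\ell$ are nonincreasing. Summing the second bound in (11) over the next $64n_0$ observations therefore gives $8b_{\ell_0+64n_0}\le2$. The Bayes error is at most $1/4$ for every finitely supported prior, and Lemma 1 completes the proof. ∎
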